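# Convex Recoverability Is Not Preserved by Superposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dirty statistical model adds several clean structures, each with its own decomposable norm. We ask whether the sum must have *some* good convex regularizer when the structures themselves are nearly orthogonal, and we show that it need not. For any fixed $k$ we construct a clean structure in $\mathbb R^p$ whose $k$-term combinations are all dense, and which its norm recovers from $O(\log p)$ Gaussian samples. After a 1-sparse component is added, non-convex least squares still needs only $O(\log p)$ samples. Yet every convex regularizer chosen independently of the design fails at some parameter, even with $p-5$ samples. The failure is an error floor that persists without noise, and such floors are necessarily small. For a variant with $d$-sparse corruptions, built for a given sample size $Cd\log p\le n\le p/9$, the best worst-case convex error on bounded parameters is $\exp(-\Theta(n/d))$. For several structures in high enough dimension, the subfamilies that can be superposed may form any downward-closed family containing the singletons.

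## 1 Introduction

When parameters outnumber samples, estimation relies on structure, and structure is usually imposed through a convex regularizer. For a single "clean" structure, such as sparsity or low rank, decomposable norms give a general theory [11]. Yang and Ravikumar [16] extend it to "dirty" models, whose parameter is a sum of clean components. They penalize with the infimal convolution of the component norms, called the hybrid regularizer, and assume a *structural incoherence* condition.

That condition must hold along all the error directions that the chosen norms permit. It is therefore a condition on the regularizers as well as on the model, and so is the condition on error cones of Gu and Banerjee [8]. Statistically, it is enough that differences of actual model elements be nearly orthogonal across the structures. This suggests the following question.

> If each structure is clean, and the structures themselves are nearly orthogonal, is there always a convex regularizer, hybrid or otherwise, that recovers their sum from few samples?

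Positive results are known for special pairs, such as non-spiky low-rank plus sparse matrices [1] and randomly oriented structures [10]. The negative results closest to ours concern other questions. Oymak et al. [12] and Kliesch et al. [9] study *intersections* of structures, and they rule out combinations of the given norms. Celentano and Montanari [3] treat broad classes of convex penalties, but for a prior on the coordinates and with $n$ proportional to $p$. Traonmilin et al. [14] formulate the search for the best convex regularizer of a model. To our knowledge, closure under superposition has not been examined.

We answer the question in the negative. One nuisance coordinate can raise the convex sample complexity from $O(\log p)$ to more than $p-5$, under incoherence of any fixed order (Section 3). We then study the size of the resulting error (Section 4) and models with many components (Section 5). Our hard structures are finite unions of lines built for the purpose. We claim no such failure for standard pairs like low-rank plus sparse.

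## 2 Problem Setup

We observe $Y=X\theta^*+\sigma\xi$, where $X\in\mathbb R^{n\times p}$ and $\xi\in\mathbb R^n$ have independent $N(0,1)$ entries and $\sigma\ge0$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $g\sim N(0,I_p)$, and $c,C$ are positive universal constants.

A *structure* is a union of lines through the origin. Following [11], a structure $\mathcal S$ is **clean** for a norm $R$ if there is a constant $\Psi$ such that every $\theta\in\mathcal S$ has subspaces $\theta\in M\subseteq\bar M$ with

$$R(u+v)=R(u)+R(v)\quad(u\in M,\ v\in\bar M^\perp),\qquad R(u)\le\Psi\|u\|\quad(u\in\bar M).$$

Its *complexity* is $D=(\Psi\,\mathbb E R^*(g))^2$, where $R^*$ is the dual norm. When $\sigma=0$ and $n\ge CD$, minimizing $R$ subject to $X\theta=Y$ recovers $\theta^*\in\mathcal S$ with probability at least $1-e^{-cn}$ (Appendix A). The $d$-sparse vectors are clean for $\ell_1$, with $D\le 2d\log(2p)$.

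Let $\mathcal S^{(k)}$ be the set of sums of $k$ elements of $\mathcal S$. Structures $(\mathcal S_\alpha)_{\alpha\in I}$ are **$(k,\varepsilon)$-incoherent** if

$$|\langle\Delta,\Delta'\rangle|\le\varepsilon\|\Delta\|\|\Delta'\|\qquad\text{for all }\Delta\in\mathcal S_\alpha^{(k)},\ \Delta'\in\mathcal S_{\alpha'}^{(k)},\ \alpha\ne\alpha'.$$

This condition mentions no regularizer. If convexity is not required, the case $k=2$ already makes complexities add.

**Proposition 1.** *Let the $\mathcal S_\alpha$ be clean, with complexities summing to $D$, and $(2,\frac1{2|I|})$-incoherent. Let $\theta^*=\sum_\alpha\theta^*_\alpha$ with $\theta_\alpha^*\in\mathcal S_\alpha$, and let $n\ge C(D+u^2)$. With probability at least $1-3e^{-u^2/2}$, every minimizer of $\|Y-X\sum_\alpha\theta_\alpha\|$ over $\theta_\alpha\in\mathcal S_\alpha$ satisfies*

$$\sum_\alpha\|\hat\theta_\alpha-\theta^*_\alpha\|^2\le C\sigma^2(D+u^2)/n .$$

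## 3 Lower Bounds for Convex M-estimators

A *convex regularizer* is any lower semicontinuous convex function $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. It may depend on the structures and on $n$, but not on $X$. This covers hybrid regularizers with any fixed weights, as well as convex constraints.

We say that $R$ **misses $\theta^*$ by $r$** under $X$ if, for every $\theta$ with $\|\theta-\theta^*\|\le r$, there is a $\theta'$ with

$$\|\theta'-\theta^*\|>r,\qquad X\theta'=X\theta,\qquad R(\theta')\le R(\theta).$$

In that case, whenever the problem

$$\min_\theta\ \mathcal L(X\theta)+\lambda R(\theta)\tag{1}$$

has a solution, it has one farther than $r$ from $\theta^*$. This holds for every loss $\mathcal L$ and every $\lambda>0$, even if both depend on the data. In particular it holds for noiseless interpolation.

**Theorem 1.** *Let $k\ge2$ and $p\ge Ck$, and let $\mathcal S_2$ be the set of 1-sparse vectors. There are a structure $\mathcal S_1\subset\mathbb R^p$ and a number $r>0$ with the following properties.*

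*(a) $\mathcal S_1$ is clean, with complexity at most $C(k+\log p)$.*

*(b) Every $\Delta\in\mathcal S_1^{(k)}$ satisfies $\|\Delta\|_\infty\le10\sqrt{k/p}\,\|\Delta\|$. In particular, $\mathcal S_1$ and $\mathcal S_2$ are $(k,10k/\sqrt p)$-incoherent.*

*(c) For every convex regularizer $R$ there is a $\theta^*\in\mathcal S_1+\mathcal S_2$, with components of norm at most 2, such that for each $n\le p-5$, $R$ misses $\theta^*$ by $r$ with probability at least $1-C/p$.*

**Remarks.**

**(R1)** By (b) and Proposition 1, least squares over the model estimates both components with squared error $O(\sigma^2(k+\log p)/n)$ once $n\ge C(k+\log p)$. The obstruction comes from convexity alone.

**(R2)** The bound in (b) is optimal up to the constant, since every $k$-dimensional subspace contains a nonzero vector with $\|\Delta\|_\infty\ge\sqrt{k/p}\,\|\Delta\|$.

**(R3)** There is no conflict with [16] or [8], whose conditions exclude our example. The theorem shows that these conditions cannot be replaced by incoherence of any fixed order between the models, even if the regularizer is redesigned.

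**(R4)** The mechanism is as follows. An element of $\mathcal S_1$ has a low-dimensional main part, a small *label* in one coordinate, and a much smaller high-dimensional *tail* determined by the label. A norm can read the label and so pin down the tail. The corruption erases the label. The main part still determines the label, but the main parts carrying different labels have almost the same convex hull, so a convex function cannot tell them apart.

## 4 The Size of the Error Floor

The number $r$ in Theorem 1 is extremely small. For incoherence of order two we can determine the order of its logarithm.

**Theorem 2.** *Let $1\le d\le n\le p/9$, and let $\mathcal S_2$ be the set of $d$-sparse vectors. There are a structure $\mathcal S_1$, depending on $(d,n,p)$, and a number $r\ge c\,p^{-2}e^{-Cn/d}$ with the following properties.*

*(a) $\mathcal S_1$ is clean, with complexity at most $C(d+\log p)$.*

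*(b) Every $\Delta\in\mathcal S_1^{(2)}$ satisfies $\|\Delta\|_\infty\le5\sqrt{d/p}\,\|\Delta\|$. In particular, the two structures are $(2,8d/\sqrt p)$-incoherent.*

*(c) For every convex regularizer $R$ there is a $\theta^*\in\mathcal S_1+\mathcal S_2$, with components of norm at most 2, that $R$ misses by $r$ with probability at least $1-3e^{-n/8}$.*

A covering argument gives the converse.

**Proposition 2.** *Let $(\mathcal S_\alpha)_{\alpha\in I}$ be clean, with complexities summing to $D$, and let $\sigma=0$. There are a convex regularizer $R$ and a $\lambda>0$ such that the following holds for each $\theta^*\in\sum_\alpha\mathcal S_\alpha$ with components of norm at most 2. With probability at least $1-2e^{-cn}$, every solution of (1) with squared loss has error at most $C|I|e^{-cn/D}$. For the pair in Theorem 2, this bound can be replaced by $Cp\,e^{-cn/d}$.*

For that pair and $n\ge Cd\log p$, the best worst-case convex error on these parameters is therefore $\exp(-\Theta(n/d))$. If also $d\le\sqrt p/32$, non-convex least squares has error zero.

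## 5 Multiple Structures

For linear regression, [16, Proposition 2] checks incoherence one pair of structures at a time. Convex recoverability itself is not determined by pairs, nor by subfamilies of any bounded size.

**Theorem 3.** *Let $\mathcal K$ be a family of subsets of a finite set $I$ that contains the singletons and is closed under taking subsets. Let $k\ge2$ and $0<\varepsilon<1$. There is a constant $A=A(|I|,k)$ such that, for every $p\ge 2A$, there are $(k,\varepsilon)$-incoherent structures $\mathcal S_\alpha\subset\mathbb R^p$, norms $R_\alpha$, and $r>0$ with the following properties for every nonempty $J\subseteq I$.*

*(a) If $J\in\mathcal K$, then $\sum_{\alpha\in J}\mathcal S_\alpha$ is clean for the infimal convolution of $(R_\alpha)_{\alpha\in J}$, with complexity at most $A\log p$.*

*(b) If $J\notin\mathcal K$, then for every convex regularizer $R$ there is a $\theta^*\in\sum_{\alpha\in J}\mathcal S_\alpha$ such that, for each $n\le p-A$, $R$ misses $\theta^*$ by $r$ with probability at least $1-C/p$.*

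For example, the hybrid regularizer can succeed on every proper subfamily while all convex regularizers fail on the whole family.

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.

[2] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

[3] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[6] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

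[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

[8] Q. Gu and A. Banerjee. High dimensional structured superposition models. arXiv:1705.10886.

[9] M. Kliesch, S. J. Szarek and P. Jung. Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893.

[10] M. B. McCoy and J. A. Tropp. Sharp recovery bounds for convex demixing, with applications. arXiv:1205.1580.

[11] S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

[12] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. arXiv:1212.3753.

[13] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 2014.

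[14] Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] E. Yang and P. Ravikumar. Dirty statistical models. *NIPS*, 2013.

# Appendix

## A Properties of Clean Structures

We use Gaussian concentration, Sudakov's inequality and the VC law of large numbers [15], together with two facts about Gaussian matrices.

**(F1)** [7, 4] Let $\mathcal U$ be a set of unit vectors, with Gaussian width $w(\mathcal U)=\mathbb E\sup_{v\in\mathcal U}\langle g,v\rangle$. With probability at least $1-e^{-u^2/2}$, we have $\inf_{v\in\mathcal U}\|Xv\|\ge\sqrt{2n/\pi}-w(\mathcal U)-u$.

**(F2)** [5, 6] Let $G$ be an $n\times n_0$ standard Gaussian matrix with $n\le n_0$, and let $s_n(G)$ be its $n$-th singular value. Each of the events $\|G\|>\sqrt{n_0}+\sqrt n+u$ and $s_n(G)<\sqrt{n_0}-\sqrt n-u$ has probability at most $e^{-u^2/2}$. Also, $\mathbb P(s_n(G)<u/\sqrt{n_0})\le Cu$.

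Let $\mathcal S$ be clean and $\theta\in\mathcal S$. Decomposability gives

$$R(\theta+\Delta)\ge R(\theta)+R(\Pi_{\bar M^\perp}\Delta)-R(\Pi_{\bar M}\Delta).$$

Hence $R(\theta+\Delta)\le R(\theta)$ implies

$$R(\Delta)\le2\Psi\|\Delta\|.\tag{2}$$

The unit vectors satisfying (2) have width at most $2\sqrt D$, so (F1) gives exact recovery for $n\ge CD$. Of any two elements of $\mathcal S$, one has $R$-norm at least that of the other. Thus (2) also holds on all of $\mathcal S^{(2)}=\mathcal S-\mathcal S$.

*Proof of Proposition 1.* Let $\Delta=\sum_\alpha\Delta_\alpha$ with $\Delta_\alpha\in\mathcal S^{(2)}_\alpha$. Incoherence gives $\sum\|\Delta_\alpha\|^2\le2\|\Delta\|^2$. By (2),

$$\langle g,\Delta\rangle\le2\sqrt2\,\Big(\sum_\alpha\Psi_\alpha^2R_\alpha^*(g)^2\Big)^{1/2}\|\Delta\|.$$

Since $\mathbb E R_\alpha^*(g)^2\le C(\mathbb E R_\alpha^*(g))^2$, the unit vectors of this form have width at most $C\sqrt D$.

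The least-squares error has this form and satisfies $\|X\Delta\|^2\le2\sigma\langle X^\top\xi,\Delta\rangle$. By (F1), the left side is at least $n\|\Delta\|^2/4$. The vector $X^\top\xi/\|\xi\|$ is standard Gaussian, so by concentration the right side is at most $4\sigma\sqrt n\,(C\sqrt D+u)\|\Delta\|$. Together these bounds fail with probability at most $3e^{-u^2/2}$. ∎

## B Proof of Theorem 1

We first describe a construction common to all three theorems. Its three lemmas are proved in Appendices B.1–B.3.

Let $\Gamma$ be a Euclidean space of dimension $m$, and let $e_0$ be a unit vector orthogonal to it. Consider nonempty finite subsets $Z_1,\dots,Z_N$ of the unit ball of $\Gamma$.

* They are **$(k,\tau)$-separated** if, for any $k$ points $\gamma_i\in Z_{\ell_i}$ and any reals $c_i$,
$$\Big\|\sum_ic_i(e_0+\gamma_i)\Big\|\ge\tau\sum_\ell|C_\ell|,\qquad\text{where } C_\ell:=\sum_{i:\,\ell_i=\ell}c_i .$$
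* They are **$(t,\beta)$-interlaced** if each $\gamma\in\bigcup_\ell Z_\ell$ has a unit vector $y\in\Gamma$ such that
$$v\in\Gamma,\quad \|v\|\le t,\quad \langle y,v\rangle\le-\beta t\qquad\Longrightarrow\qquad\gamma+v\in\bigcap_\ell\operatorname{conv}Z_\ell .$$

The key point is that interlacing can occur at a scale far below the separation.

**Lemma 1.** *Let $N\ge1$ and $\beta,\nu\in(0,1)$. A $(k,\tau)$-separated, $(\nu\tau,\beta)$-interlaced family exists in each of the following cases:*

*(i) $k=2$, $m=d+1$ with $d\ge1$, and $\tau=\beta\nu N^{-2/d}/256$;*

*(ii) $k\ge2$, $m=20k$, and some $\tau\in(0,1)$.*

**Blocks.** Fix $\beta,\varepsilon_0\in(0,1)$. Take the following mutually orthogonal objects in $\mathbb R^p$: the vector $e_0$, the space $\Gamma$, a label space $W$ of dimension $d$, a unit vector $f$, and a space $Q$ of dimension $q$.

Let $\omega_1,\dots,\omega_N$ be a $\beta$-net of the unit sphere of $Q$, with $N\le(3/\beta)^q$. By a volume argument, the unit ball of $W$ contains points $w_1,\dots,w_N$ at mutual distances at least $\kappa:=N^{-1/d}$. Apply Lemma 1 with $\nu=\beta\varepsilon_0\kappa^2/(32\sqrt q)$, and put

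$$\zeta=\frac{\varepsilon_0\tau}2,\qquad\eta=\frac{\zeta\kappa^2}{16\sqrt q},\qquad t=\nu\tau=\beta\eta,\qquad b_\ell=\sqrt q\,f+\omega_\ell .$$

The *block* is the finite set of points

$$x=e_0+\gamma+\zeta w_\ell+\eta b_\ell,\qquad \gamma\in Z_\ell,\quad 1\le\ell\le N.\tag{3}$$

We give this point the weight $\psi(x)=1+(\|\gamma\|^2+\zeta\|w_\ell\|^2)/8$.

Let $\Delta$ be a linear combination of $k$ block points, and let $\Delta_0$ be its projection onto $\mathbb Re_0\oplus\Gamma$. Then $\Delta-\Delta_0=\sum_\ell C_\ell(\zeta w_\ell+\eta b_\ell)$, and $\|\zeta w_\ell+\eta b_\ell\|\le\varepsilon_0\tau$. Separation therefore gives

$$\|\Delta-\Delta_0\|\le\varepsilon_0\|\Delta_0\|.\tag{4}$$

Let $U\supseteq\mathbb Rf\oplus Q$ be a subspace orthogonal to $e_0$, $\Gamma$ and $W$. Write $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms in an orthonormal basis of $U$ that includes $f$ and a basis of $Q$. Then $|b_\ell|_1\le2\sqrt q\le2\|b_\ell\|$.

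**Lemma 2.** *For each block point $x$ and each $v\in U$ with $|v|_\infty\le1$, there is a $y\in\mathbb Re_0\oplus\Gamma\oplus W$ with $\|y\|\le2$ such that*

$$\langle y+v,x\rangle=\psi(x),\qquad|\langle y+v,x'\rangle|\le\psi(x')\quad\text{for all block points }x'.$$

*The same holds if $\eta$ in (3) is replaced by a smaller positive number.*

The last lemma describes what happens once the labels are erased.

**Lemma 3.** *Let $n_0=m+q-2$ and $0<s\le\sqrt{n_0}$, and suppose that $\beta=s/(9\sqrt{n_0})$. For a fixed vector $o$, put*

$$\mathcal P=\{o+\gamma+\eta\omega_\ell:\ \gamma\in Z_\ell,\ 1\le\ell\le N\},\qquad r=\frac{\beta ts}{6\sqrt p}.$$

*For every convex regularizer $R$ there is a $\theta^*\in\mathcal P$ such that, for each $n\le n_0$, $R$ misses $\theta^*$ by $r$ with probability at least $1-2e^{-n_0/2}-\mathbb P(s_n(G)<s)$. Here $G$ is as in (F2).*

We now prove the theorem. Take $d=1$, $m=20k$, $q=p-m-3$ and $\varepsilon_0=p^{-1/2}$, so that $n_0=p-5$. Take $s=1/(p\sqrt{n_0})$, choose $\beta$ as in Lemma 3, and use Lemma 1(ii).

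Let $W$ be spanned by the first $d$ coordinate vectors. Let $\mathbb Re_0\oplus\Gamma$ be spanned by $m+1$ vectors of the real Fourier basis on the other $p-d$ coordinates. Their entries have magnitude at most $2/\sqrt p$. Put $H=\mathbb Re_0\oplus\Gamma\oplus W$ and $U=H^\perp$. Let $\mathcal S_1$ be the union of the lines through the block points.

**Part (a).** Define $R_1$ through its dual norm, with $L=2$:

$$R_1^*(y)=\max\Big\{\max_x\frac{|\langle y,x\rangle|}{\psi(x)},\ \frac{\|\Pi_Hy\|}L,\ |\Pi_Uy|_\infty\Big\}.\tag{5}$$

Then $R_1(x)\le\psi(x)$ for block points, $R_1\le L\|\cdot\|$ on $H$, and $R_1\le|\cdot|_1$ on $U$.

Given a block point $x$ and $u\in U$, apply Lemma 2 with $v=\operatorname{sign}(u)$. The vector $y+v$ has dual norm at most 1, so $R_1(ax+u)\ge a\psi(x)+|u|_1$ for $a\ge0$. By symmetry and the triangle inequality,

$$R_1(ax+u)=|a|\psi(x)+|u|_1\qquad(a\in\mathbb R,\ u\in U).$$

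Take $M=\mathbb Rx$ and $\bar M=H\oplus\mathbb Rb_\ell$, where $\ell$ is the label of $x$. Since $\bar M^\perp\subset U$, the norm is decomposable, and we may take $\Psi=\sqrt{L^2+4}$. Finally, $R_1^*(g)\le2\|\Pi_Hg\|+|\Pi_Ug|_\infty$. The complexity is therefore at most $C(\dim H+\log p)$.

**Part (b).** By (4) and the choice of basis,

$$\|\Delta\|_\infty\le\frac{2\sqrt{m+1}+1}{\sqrt p}\,\|\Delta\|.\tag{6}$$

For $m=20k$ and $k\ge2$, the numerator is at most $10\sqrt k$.

**Part (c).** Adding the 1-sparse vector $-\zeta w_\ell$ to (3) gives the set $\mathcal P$, with $o=e_0+\eta\sqrt q f$. Both components have norm at most 2. Lemma 3 applies, and $\mathbb P(s_n(G)<s)\le C/p$ by (F2). ∎

### B.1 Proof of Lemma 1

We use the fact that the convex hull of a $\varrho$-net of the unit sphere contains the ball of radius $1-\varrho^2/2$. This follows by comparing support functions.

**Case (i).** Let $\varrho=\beta\nu N^{-1/d}/32$, and take a maximal $\varrho$-separated subset of the unit sphere of $\Gamma$. The caps of radius $\varrho/3$ about its points are at least $\varrho/3$ apart.

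Each cap projects onto a $d$-dimensional ball of radius at least $\varrho/4$. It therefore contains $N$ points at mutual distances at least $h=\varrho N^{-1/d}/4=2\tau$. From each cap, assign one of these points to each $Z_\ell$.

For two points with the same label, the $e_0$ coordinate gives separation. For two points with different labels, the Gram matrix of $e_0+\gamma$ and $e_0+\gamma'$ has least eigenvalue $\|\gamma-\gamma'\|^2/2\ge h^2/2$. Their combination thus has norm at least $(h/2)(|c_1|+|c_2|)$.

Each $Z_\ell$ is a $2\varrho$-net, so its hull contains the ball of radius $1-2\varrho^2=1-\beta t/2$, where $t=\nu\tau\le\beta$. Take $y=\gamma$. For any $v$ as in the definition of interlacing,

$$\|\gamma+v\|^2\le1-2\beta t+t^2\le1-\beta t,$$

so $\gamma+v$ lies in that ball.

**Case (ii).** Fix an orthonormal basis $\mathcal B$ of $\Gamma$. Draw $v_1,\dots,v_T,u_1,\dots,u_N$ independently and uniformly from the unit sphere, and put $\mu=T^{-1/4}$. The following two properties hold with probability tending to one as $T\to\infty$.

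* **(P1)** Any $3k$ distinct members $\phi_i$ of $\mathcal B\cup\{v_j\}\cup\{u_\ell\}$ satisfy $\|\sum a_i\phi_i\|\ge\mu\|a\|_1$ for all $a$.
* **(P2)** Any unit vectors $y,y'$ with $\langle y,v_j\rangle\langle y',v_j\rangle\ge0$ for all $j$ satisfy $\|y-y'\|\le T^{-1/3}$.

For (P1), fix the $3k$ members and a vector $a$ with $\|a\|_1=1$. If the random members carry total weight at most $1/(4\sqrt{3k})$, the sum has norm at least $1/(2\sqrt{3k})$, which exceeds $2\mu$ for large $T$. Otherwise some random member has weight bounded below in terms of $k$. Conditioning on the others shows that the norm is at most $2\mu$ with probability $O_k(\mu^{m-1})$.

Now take a union bound over the at most $(3T)^{3k}$ subsets and over a $\mu$-net of the $\ell_1$ sphere of size at most $(3/\mu)^{3k}$. The failure probability is $O_k(T^{3k}\mu^{17k-1})$, which tends to zero.

Property (P2) is a weak form of known bounds on random hyperplane tessellations (cf. [13]). The set $\{v:\langle y,v\rangle\langle y',v\rangle<0\}$ has probability at least $\|y-y'\|/\pi$. These sets form a VC class, so their empirical frequencies are uniformly accurate to order $T^{-1/2}$ in probability. This gives (P2).

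Fix a realization satisfying both properties, with $T$ so large that

$$\beta\nu\mu\ge10\sqrt m\,T^{-1/3}.\tag{7}$$

*The sets.* Let $\delta=\mu/(2\,k!)$, and consider the zonotope $\sum_{j=1}^T\delta^j[-v_j,v_j]$, which lies in the ball of radius $1/3$. Each vertex has the form $z=\sum_j\delta^j\epsilon_j(z)v_j$ with signs $\epsilon_j(z)$. Its normal cone is $\{y:\epsilon_j(z)\langle y,v_j\rangle\ge0\text{ for all }j\}$. Fix a unit vector $y_z$ in this cone.

By (P2), a unit vector $y$ with $\|y-y_z\|\ge2T^{-1/3}$ lies outside the cone. By compactness there is a $\rho\in(0,1)$ such that, for every vertex $z$ and every such $y$,

$$\max_{z'}\langle y,z'-z\rangle\ge\rho,\tag{8}$$

where the maximum is over vertices.

Choose $e_z\in\mathcal B$ with $|\langle y_z,e_z\rangle|\ge m^{-1/2}$. Then choose scalars $|a_{z,\ell}|\le\sqrt m$ such that $u_\ell+a_{z,\ell}e_z\perp y_z$. With $h=\rho/(9\sqrt m)$, define

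$$z_\ell=z+h(u_\ell+a_{z,\ell}e_z),\qquad Z_\ell=\{z_\ell: z\text{ a vertex}\},\qquad\tau=\mu h .$$

Since $\|z_\ell-z\|\le2\sqrt m\,h$, these sets lie in the unit ball.

*Interlacing.* Let $\gamma=z_{\ell'}$ and $t=\nu\tau$. Suppose that $\|v\|\le t$ and $\langle y_z,v\rangle\le-\beta t$. For any $\ell$, the vector $v'=\gamma+v-z_\ell$ satisfies $\langle y_z,v'\rangle\le-\beta t$ and $\|v'\|\le5\sqrt m\,h$. It suffices to show that, for every unit vector $y$,

$$\langle y,v'\rangle\le\max_{z'}\langle y,z'_\ell-z_\ell\rangle .$$

If $\|y-y_z\|<2T^{-1/3}$, the left side is nonpositive by (7), and the right side is nonnegative. Otherwise, by (8), the right side is at least $\rho-4\sqrt m\,h=5\sqrt m\,h\ge\|v'\|$.

*Separation.* A combination of $k$ points with coefficient vector $c\in\mathbb R^k$ has the form

$$\sum_ic_i\gamma_i=\sum_ja_jv_j+h\sum_\ell C_\ell u_\ell+(\text{a combination of at most }k\text{ members of }\mathcal B).$$

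Here $a_j=\delta^j\langle c,\boldsymbol\epsilon_j\rangle$, and $\boldsymbol\epsilon_j\in\{\pm1\}^k$ lists the $j$-th signs of the $k$ underlying vertices.

Let $\Lambda$ be the set of $j$ for which $\boldsymbol\epsilon_j$ is not in the span of its predecessors, so that $|\Lambda|\le k$. By Cramer's rule, each other $\boldsymbol\epsilon_j$ is a combination of the $\boldsymbol\epsilon_{j'}$ with $j'\in\Lambda$ and $j'<j$, with coefficients of magnitude at most $k!$. Hence

$$\sum_{j\notin\Lambda}|a_j|\le k!\,\frac{\delta}{1-\delta}\sum_{j\in\Lambda}|a_j|\le\mu\sum_{j\in\Lambda}|a_j| .$$

The terms other than $a_jv_j$, $j\notin\Lambda$, involve at most $3k$ vectors, so (P1) applies to them. We obtain

$$\Big\|\sum_ic_i\gamma_i\Big\|\ge\mu\sum_{j\in\Lambda}|a_j|+\mu h\sum_\ell|C_\ell|-\sum_{j\notin\Lambda}|a_j|\ge\tau\sum_\ell|C_\ell| .$$

Adding the $e_0$ component can only increase the norm. ∎

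### B.2 Proof of Lemma 2

Let $x$ correspond to $(\gamma,\ell)$. Put

$$y=ae_0+\frac{\gamma+w_\ell}4,\qquad a=1-\frac{\|\gamma\|^2+\zeta\|w_\ell\|^2}8-\eta\langle v,b_\ell\rangle .$$

Since $\zeta\le1/2$ and $2\sqrt q\,\eta\le\zeta\kappa^2/8$, we have $0\le a\le17/16$, and so $\|y\|\le2$. For $x'$ corresponding to $(\gamma',\ell')$, expansion gives

$$\langle y+v,x'\rangle=\psi(x')-\frac{\|\gamma-\gamma'\|^2+\zeta\|w_\ell-w_{\ell'}\|^2}8+\eta\langle v,\omega_{\ell'}-\omega_\ell\rangle .$$

The last term vanishes if $\ell=\ell'$. Otherwise its magnitude is at most $2\sqrt q\,\eta\le\zeta\|w_\ell-w_{\ell'}\|^2/8$. Thus $\langle y+v,x'\rangle\le\psi(x')$, with equality at $x'=x$. The same identity shows that $\langle y+v,x'\rangle\ge1-\frac34-\frac1{16}>0$. Only an upper bound on $\eta$ was used. ∎

### B.3 Proof of Lemma 3

*The convex hull.* Let $P=\operatorname{conv}\mathcal P$ and $E=\Gamma\oplus Q$. Then

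$$P\supseteq o+\bigcap_\ell\operatorname{conv}Z_\ell+\eta\operatorname{conv}\{\omega_\ell\}.$$

Suppose that $v\in Q$, $\|v\|\le t=\beta\eta$ and $\langle\omega_\ell,v\rangle\le-\beta t$. Then $\|\eta\omega_\ell+v\|^2\le\eta^2(1-\beta^2)$. By the fact about nets in Appendix B.1, $\eta\omega_\ell+v\in\eta\operatorname{conv}\{\omega_{\ell'}\}$.

Combining this with interlacing, each $\theta^*\in\mathcal P$ has unit vectors $y\in\Gamma$ and $\omega\in Q$ such that

$$v\in E,\quad\|v\|\le t,\quad\max\{\langle y,v\rangle,\langle\omega,v\rangle\}\le-\beta t\qquad\Longrightarrow\qquad\theta^*+v\in P.\tag{9}$$

*The parameter.* Let $\tilde R(\theta)=\min_{\|\theta'-\theta\|\le r}R(\theta')$, and let $\theta^*$ maximize $\tilde R$ over $\mathcal P$. This choice does not depend on $X$. Let $y$ and $\omega$ be as in (9).

*The design.* The restriction $G$ of $X$ to $E\cap\{y,\omega\}^\perp$ is an $n\times n_0$ standard Gaussian matrix. By concentration and (F2), with the probability stated in the lemma,

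$$s_n(G)\ge s,\qquad\|X(y+\omega)\|\le3\sqrt{n_0},\qquad\|X\|\le3\sqrt p .$$

Work on this event, and let $G^+$ be the pseudoinverse. The vector $v_0=-y-\omega+G^+X(y+\omega)$ lies in $E\cap\ker X$. Its inner products with $y$ and $\omega$ both equal $-1$, and $\sqrt2\le\|v_0\|\le4\sqrt{n_0}/s$.

Put $z=\theta^*+2\beta t\,v_0$, so that $Xz=X\theta^*$. Since $\beta(2\|v_0\|+1)\le1$, (9) shows that $P$ contains the ball $B$ of radius $\beta t$ about $z$ in $z+E$.

*The competitor.* Let $\|\theta-\theta^*\|\le r$, and let $K=\{R\le R(\theta)\}$. We have $R(\theta)\ge\tilde R(\theta^*)=\max_{\mathcal P}\tilde R$. Every point of $\mathcal P$ is therefore within $r$ of the closed convex set $K$, and by convexity so is every point of $P$.

It follows that every point of $B$ is within $r$ of the compact convex set $K'=\{\theta'\in K:\|\theta'-z\|\le\beta t+r\}$. For every unit vector $a\in\mathbb R^n$,

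$$\max_{\theta'\in K'}\langle a,X\theta'\rangle\ \ge\ \langle a,Xz\rangle+\beta ts-3\sqrt p\,r\ =\ \langle a,X\theta^*\rangle+3\sqrt p\,r\ \ge\ \langle a,X\theta\rangle .$$

Hence $X\theta=X\theta'$ for some $\theta'\in K'$, and this point satisfies $R(\theta')\le R(\theta)$. Since $r\le\beta t/6$,

$$\|\theta'-\theta^*\|\ge2\sqrt2\,\beta t-\beta t-r>r.\qquad∎$$

## C Proof of Theorem 2

Repeat the proof of Theorem 1 with a label space of dimension $d$, using Lemma 1(i). Take

$$m=d+1,\qquad q=4n,\qquad\varepsilon_0=p^{-1/2},\qquad s=\sqrt{n_0}/4,\qquad\beta=1/36 .$$

The block occupies $2d+4n+3\le p$ dimensions, and any remaining dimensions belong to $U$.

Part (a) follows as before, and (6) gives (b). The vectors $\zeta w_\ell$ are $d$-sparse, so $\mathcal P\subset\mathcal S_1+\mathcal S_2$. Since $n_0\ge4n$, (F2) gives $\mathbb P(s_n(G)<s)\le e^{-n_0/32}\le e^{-n/8}$. Lemma 3 then gives (c).

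It remains to bound $r$. We have $\kappa=N^{-1/d}\ge108^{-4n/d}$ and

$$t=\nu\tau=\frac{\beta\nu^2\kappa^2}{256}\ge\frac{c\kappa^6}{pq}.$$

Since $s\ge\sqrt q/4$ and $q\le p$, we obtain $r\ge c\kappa^6/p^2\ge c\,p^{-2}e^{-Cn/d}$. ∎

## D Proof of Proposition 2

We first show that if the parameter set has an $r$-net $\mathcal N$ with $\log|\mathcal N|\le n/200$, then error $21r$ is achievable.

By Brenier's theorem [2], there is a convex function $\varphi$ whose gradient sends the standard Gaussian measure to the uniform measure on $\mathcal N$. Let $R$ be its Fenchel conjugate, and let $\lambda=r\sqrt n$. For $x\in\mathcal N$, the set $\partial R(x)\supseteq\{\nabla\varphi=x\}$ has Gaussian measure at least $1/|\mathcal N|$. Concentration gives

$$\mathbb E\operatorname{dist}(g,\partial R(x))\le\sqrt{2\log|\mathcal N|}\le\sqrt n/10 .$$

Let $x$ be a net point within $r$ of $\theta^*$, and let $h$ be the support function of $\partial R(x)$. By Jensen's inequality, $\partial R(x)$ contains a point of norm at most $\sqrt n/10$. Thus $h(\Delta)\ge-\sqrt n\|\Delta\|/10$ for all $\Delta$.

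For unit vectors $v$ we have $\langle g,v\rangle\le h(v)+\operatorname{dist}(g,\partial R(x))$. So the unit vectors with $h(v)\le\sqrt n/10$ have width at most $\sqrt n/5$. By (F1) and concentration, with probability at least $1-2e^{-cn}$ they all satisfy $\|Xv\|\ge\sqrt n/3$, and also $\|Y-Xx\|\le2r\sqrt n$.

Let $\hat\theta$ minimize $\frac12\|Y-X\theta\|^2+\lambda R(\theta)$, and put $\Delta=\hat\theta-x$. Comparing $\hat\theta$ with $x$ gives

$$\tfrac12\|Y-X\hat\theta\|^2+\lambda h(\Delta)\le2r^2n .$$

Suppose that $\|\Delta\|\ge20r$. Then $h(\Delta)\le\sqrt n\|\Delta\|/10$, and therefore

$$\|Y-X\hat\theta\|\ge\sqrt n\,(\|\Delta\|/3-2r)\ge\sqrt n\|\Delta\|/5.$$

It follows that $\|\Delta\|^2/50\le2r^2+r\|\Delta\|/10\le r\|\Delta\|/5$, a contradiction. Hence $\|\hat\theta-\theta^*\|\le21r$.

It remains to find the nets. By (2), the part of $\mathcal S_\alpha$ within distance $\rho$ of any of its points has width at most $2\rho\sqrt{D_\alpha}$. By Sudakov's inequality, it is covered by $e^{CD_\alpha}$ balls of radius $\rho/2$ centered in $\mathcal S_\alpha$. Iterate $j$ times from the ball of radius 2, and add the resulting nets. This gives a $2^{1-j}|I|$-net of size at most $e^{CDj}$. Taking $j=\lfloor cn/D\rfloor$ proves the general bound.

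For the pair in Theorem 2, (4) shows that projection onto a space of dimension $d+2$ preserves distances in $\mathcal S_1$ within a factor of 2. The set $\mathcal S_2$ is a union of at most $p^d$ subspaces of dimension $d$. For $r\le1$, the parameter set thus has an $r$-net of size at most $(Cp/r)^{Cd}$, and we take $r=Cp\,e^{-cn/d}$. If this value exceeds 1, the one-point net $\{0\}$ suffices after adjusting $C$. ∎

## E Proof of Theorem 3

Let $\mathcal F$ consist of the singletons of $I$ and the minimal subsets of $I$ that are not in $\mathcal K$. For each $F\in\mathcal F$, choose unit vectors $(w_{\alpha,F})_{\alpha\in F}$ in a space $W_F$. If $|F|\ge2$, take them to be the vertices of a regular simplex centered at the origin. They then sum to zero, and every proper subfamily is linearly independent.

Give each pair $(\alpha,F)$ with $\alpha\in F\in\mathcal F$ its own copy of $\mathbb Re_0\oplus\Gamma$, with $m=20k$. Let $H$ be the orthogonal sum of these copies and of the spaces $W_F$. Its dimension is bounded in terms of $|I|$ and $k$. Split $U=H^\perp$ orthogonally into unit vectors $(f_\alpha)_{\alpha\in I}$ and a common space $Q$. For $A$ large enough, $n_0=m+q-2\ge p-A\ge p/2$.

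Take $d=1$ and $\varepsilon_0=\sqrt{\varepsilon/k}$, and choose $s$ and $\beta$ as in the proof of Theorem 1. For each pair $(\alpha,F)$, form the block (3) in its own copy of $\mathbb Re_0\oplus\Gamma$. Use the label line $\mathbb Rw_{\alpha,F}$, the vector $f_\alpha$ in place of $f$, and $\eta/\sqrt{|F|}$ in place of $\eta$. All blocks use the same sets $Z_\ell$, the same scalar labels and the same net $(\omega_\ell)$.

Let $\mathcal S_\alpha$ be the union of the lines through the points of all blocks $(\alpha,F)$. Define $R_\alpha$ by (5), with the inner maximum over these points and with $L$ chosen below.

**Incoherence.** An element $\Delta\in\mathcal S_\alpha^{(k)}$ involves at most $k$ blocks. By (4), its part outside the copies belonging to $\alpha$ has norm at most $\varepsilon_0\sqrt k\,\|\Delta\|$. Only these parts contribute to inner products between different structures. The structures are therefore $(k,\varepsilon)$-incoherent.

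**Part (a).** The infimal convolution $R_J$ has dual norm $\max_{\alpha\in J}R_\alpha^*$ [16, Appendix A]. For each $\alpha\in J$, fix one block point $x_\alpha$ of $\mathcal S_\alpha$ and a real $c_\alpha$, and let $\epsilon_\alpha\in\{\pm1\}$ be its sign. Fix also $u\in U$, and put $v=\operatorname{sign}(u)$.

Apply Lemma 2 to $x_\alpha$ and $\epsilon_\alpha v$, and multiply the resulting vector by $\epsilon_\alpha$. This prescribes a vector in the copy used by $x_\alpha$, and an inner product with its label direction. For all other blocks with $\alpha\in J$, prescribe zero for both.

Since $J\in\mathcal K$, the set $J$ contains no member of $\mathcal F$ of size at least 2. The label directions $w_{\alpha,F}$ with $\alpha\in J$ are therefore linearly independent. Hence a single $y\in H$ meets all the prescriptions, with $\|y\|$ bounded in terms of $|I|$. Let $L$ be this bound.

On the blocks in use, Lemma 2 gives $|\langle y+v,x\rangle|\le\psi(x)$. On the other blocks with $\alpha\in J$, we have $|\langle y+v,x\rangle|\le2\sqrt q\,\eta\le1$. Thus $R_J^*(y+v)\le1$. As in Appendix B, it follows that

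$$R_J\Big(\sum_{\alpha\in J}c_\alpha x_\alpha+u\Big)=\sum_{\alpha\in J}|c_\alpha|\psi(x_\alpha)+|u|_1 .$$

Let $b_\alpha=\sqrt qf_\alpha+\omega_{\ell_\alpha}$ be the tail direction of $x_\alpha$. The identity shows that $R_J$ is decomposable for $M=\operatorname{span}\{x_\alpha\}$ and $\bar M=H\oplus\operatorname{span}\{b_\alpha\}$. Moreover,

$$\Big|\sum c_\alpha b_\alpha\Big|_1\le2\sqrt q\sum|c_\alpha|\le2\sqrt{|I|}\,\Big\|\sum c_\alpha b_\alpha\Big\|,$$

so we may take $\Psi^2=L^2+4|I|$. As before, $(\mathbb ER_J^*(g))^2\le C(\dim H+\log p)$, which gives the complexity bound.

**Part (b).** The set $J$ contains a minimal non-member $F$ of $\mathcal K$, and $|F|\ge2$. For each $\ell$ and each $\gamma\in Z_\ell$, add the corresponding points of the blocks $(\alpha,F)$, $\alpha\in F$, and divide by $\sqrt{|F|}$. The labels cancel, and the result is $o+\iota(\gamma)+\eta\omega_\ell$. Here $o$ is a fixed vector and $\iota$ is the isometric diagonal embedding of $\Gamma$. Thus $\sum_{\alpha\in J}\mathcal S_\alpha$ contains a copy of $\mathcal P$, and Lemma 3 together with (F2) gives (b). ∎
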